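# MINIMAX REGRET FOR ROBUST PRICING POLICY IMPROVEMENT WITH INVALID INSTRUMENTAL VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast a seller can learn the pricing policy with the best worst-case revenue improvement when instrument exogeneity holds only up to a given radius. The existing regret bound for this problem uses a finite-dimensional benchmark, grows with the ill-posedness of the instrument, and is slower than $n^{-1/2}$ at every smoothness level. We determine the minimax regret against the full nonparametric ambiguity set, up to logarithmic factors. Let $a$ and $b$ be the ratios of smoothness to dimension for the conditional residual and the demand function. The regret exponent is $\min\{1/2,b,2a\}$, with no condition on instrument strength, price overlap or design density. If the law of the features and instruments is known, the exponent becomes $\min\{1/2,\,b,\,4a/(4a+1),\,4ab/(a+b+2ab)\}$. A safe policy reaches a prescribed revenue target at the same rates. We also improve the existing bound by a factor of at least the square root of the sieve dimension in its statistical term, under its original assumptions.

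## 1 INTRODUCTION

### 1.1 BACKGROUND AND MOTIVATION

Historical prices respond to market conditions that the data do not record. Instruments such as coupons and cost shifters are meant to remove this confounding, but they may respond to the same conditions. Anonymous (2026) therefore retains every demand function whose violation of exogeneity has $L^2$ norm at most $\rho$, and seeks the policy with the largest worst-case gain over a baseline.

That paper approximates both the demand function and the conditional moment by linear sieves. Its main result, Theorem 3, bounds the max–min regret by

$$O_p\Big(\tau^2\zeta^2\sqrt{\log n/n}+\tau\zeta b_L^2\Big).\tag{1}$$

Here $\tau$ measures ill-posedness, $\zeta$ is at least of order the square root of the sieve dimension, and $b_L$ is an approximation error. Even for bounded $\tau$, the resulting rate is $(\log n/n)^{(4a-1)/(8a+2)}$, which requires $a>1/4$ and never reaches $n^{-1/2}$. Moreover, the regret in (1) counts only demand functions inside the sieve. This leaves open how difficult the nonparametric problem is.

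### 1.2 CONTRIBUTIONS

Our approach is to keep the smoothness constraint on demand and to estimate the squared violation uniformly by debiased quadratic forms. It gives three results.

(i) **Regret rates without ill-posedness.** Against the full ambiguity set, we attain the exponent $\min\{1/2,b,2a\}$ for every design distribution (Theorem 1). The shortfall of a safe policy has the same rate (Theorem 3). Both are $O(n^{-1/2})$ when $a\ge1/4$ and $b>1/2$.

(ii) **Matching lower bounds.** This exponent is optimal. We also find the optimal exponent when the design is known (Theorems 1 and 2). The known-design problem has a regime, with exponent $4ab/(a+b+2ab)$, in which the roughness of demand and that of the residual interact. To our knowledge this regime has not appeared before.

(iii) **A sharper sieve bound.** With the estimator, benchmark and assumptions of (1) unchanged, $\zeta^2$ can be replaced by $\zeta$ (Theorem 4).

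### 1.3 RELATED WORK

**Robust Policy Learning.** Kallus & Zhou (2018) studied worst-case improvement over a baseline under confounding. Deaner (2019) bounded instrument invalidity in the supremum norm and estimated the identified set at nonparametric regression rates. He observed that slack in the moment constraint makes the problem well-posed, and we use this idea. Lin & Syrgkanis (2026) obtained local policy improvement from valid instruments that do not identify the response. These works do not address minimax regret under an $L^2$ bound on invalidity.

**Quadratic Functionals.** For one fixed demand function, the squared violation is a quadratic regression functional. The exponents $4a/(4a+1)$ and $2a$ are familiar from that scalar problem (Robins et al., 2008; 2009; Newey & Robins, 2018). Aronow & Lopatto (2026) studied constant variance estimation under rough designs. Ghassami et al. (2025) debiased the projected error in instrumental regression. Our unknown-design estimator has zero diagonal, as in Kline et al. (2020). Its weights come from a vector-coloring bound of the kind proved by Nikolov (2013) and Harshaw et al. (2024). Our known-design estimator adapts the level-dependent truncation of Robins et al. (2008) to a chaining decomposition.

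**Moment Matching.** Priors with matched moments go back to Lepski et al. (1999). Liang (2019) and Niles-Weed & Rigollet (2022) applied them to integral probability metrics, where the exponent $b$ arises, and Aronow & Lopatto (2026) applied them to rough designs. We embed such priors in the pricing model and add a two-scale construction for the interaction regime.

## 2 PRELIMINARIES

### 2.1 PRICING WITH AN INVALID INSTRUMENT

We observe $n\ge2$ independent copies of $(X,Z,P,Y)$. The features satisfy $X\in[-1,1]^{d_f-1}$, the price satisfies $P\in[1,2]$, and $Y$ is demand. With the instrument $Z$, put $W=(X,Z)\in[-1,1]^{d_g}$, so $d_g\ge d_f$. We call the law $\mu$ of $W$ the *design*.

Let $\mathcal H^s(B)$ be the ball of radius $B$ in the Hölder space $C^{r,\nu}$, where $s=r+\nu$ and $\nu\in(0,1]$. The true demand function $f_0(x,p)$ lies in $\mathcal S=\mathcal H^{s_f}(1)$; the radius one fixes the unit of demand. For a function $f$ and a policy $\pi$ with values in $[1,2]$, define

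$$R_f=Y-f(X,P),\qquad g_f=\mathbb E[R_f\mid W],\qquad J(f)=\mathbb E\,g_f^2,$$

$$\ell_\pi(f)=\mathbb E\big[\pi(X)f(X,\pi(X))-\pi_0(X)f(X,\pi_0(X))\big].$$

Thus $J(f)$ is the squared violation of exogeneity, and $\ell_\pi(f)$ is the revenue gain over the baseline $\pi_0$. The worst-case gain at squared radius $t$, and the regret at radius $\rho$ in a policy class $\Pi$, are

$$\Psi(\pi,t)=\inf\{\ell_\pi(f):f\in\mathcal S,\ J(f)\le t\},\qquad \mathrm{Reg}(\pi)=\sup_{\pi'\in\Pi}\Psi(\pi',\rho^2)-\Psi(\pi,\rho^2).$$

We write $q=\min_{\mathcal S}J$, $a=s_g/d_g$ and $b=s_f/d_f$, where $s_g$ is the smoothness of $g_f$. Empirical averages are denoted by $E_n$.

### 2.2 THE SIEVE BENCHMARK

Anonymous (2026) replaces $\mathcal S$ by a linear space $\{f_\beta=\phi^\top\beta:\beta\in\mathbb R^K\}$. Denote the resulting regret by $\mathrm{Reg}_K$. Given a basis $\psi(W)\in\mathbb R^L$ with span $\mathcal T_L$, the violation is then approximated by

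$$J_L(\beta)=\max_{g\in\mathcal T_L}\mathbb E[2gR_{f_\beta}-g^2]=q_{K,L}+\|G^{1/2}(\beta-\bar\beta)\|^2,$$

where $G=\mathbb E[\phi\psi^\top]\mathbb E[\psi\psi^\top]^{-1}\mathbb E[\psi\phi^\top]$ and $\bar\beta$ minimizes $J_L$. The estimator $\hat\pi_{K,L}$ solves the max–min problem with constraint $J_L\le\rho^2$ after $\mathbb E$ is replaced by $E_n$.

Put $\tau^{-2}=\lambda_{\min}(G)$ and $\zeta^2=\sup\|\phi\|^2+\sup\|\psi\|^2$. Bound (1) is proved under Assumptions 2 and 3 of that paper, which we call the *sieve conditions*:

- The eigenvalues of $\mathbb E[\phi\phi^\top]$ and $\mathbb E[\psi\psi^\top]$ are bounded above and away from zero, $\mathbb EY^2\le C$, and $\rho^2-q_{K,L}\ge c>0$.
- At the worst-case coefficient of each policy under $J_L\le\rho^2$, the function $g_{f_\beta}$ lies in a fixed Hölder ball and within supremum distance $b_L$ of $\mathcal T_L$.
- The class $\Pi\ni\pi_0$ has a compact index set of fixed dimension and bounded diameter. The vector $\pi(X)\phi(X,\pi(X))$ is Lipschitz in the index, with a constant polynomial in $K$.
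- Both terms in (1) tend to zero.

**Remark 1.** The sieve benchmark does not converge to the nonparametric one. Suppose that $P$ is atomless given $X$, that $J(f_0)<\rho^2$, and that $\pi,\pi_0$ are continuous and differ with positive probability. Subtracting a tall, thin ridge along part of the graph of $\pi$ from $f_0$ changes $J$ arbitrarily little and lowers $\ell_\pi$ arbitrarily much. If the sieves approximate every continuous function uniformly, the sieve worst-case gain of $\pi$ therefore tends to $-\infty$. This is why we retain the constraint $f\in\mathcal S$.

## 3 METHODOLOGY

### 3.1 ESTIMATING THE VIOLATION UNDER AN UNKNOWN DESIGN

We want a quadratic form in the residuals with two properties. A zero diagonal removes the contribution of the noise variance. Acting almost as the identity on smooth functions preserves the signal. Such a form exists for every configuration of points.

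**Proposition 1.** *For any $w_1,\dots,w_n\in[-1,1]^{d_g}$, there is a symmetric matrix $M$ with unit diagonal and $0\preceq M\preceq2I$ such that*

$$\frac1n\sum_{i,j}M_{ij}\,g(w_i)g(w_j)\le Cn^{-\min\{2a,1/2\}}\qquad\text{for all }g\in\mathcal H^{s_g}(B).$$

*The constant $C$ depends only on $s_g,d_g,B$.*

The proof obtains $M$ from a semidefinite feasibility problem. Applying it to $W_1,\dots,W_n$, we set

$$\hat J_{\rm u}(f)=\frac1n\sum_{i,j}(I-M)_{ij}R_{f,i}R_{f,j}.\tag{2}$$

### 3.2 ESTIMATING THE VIOLATION UNDER A KNOWN DESIGN

When $\mu$ is known, we can use partitions with more than $n$ cells. Fine components of $f$ are numerous but small, so we estimate their contribution on coarser partitions.

Fix an accuracy $\epsilon\in(0,1)$ and consider the levels $j\ge0$ with $u_j=2^{-j}\ge\epsilon$. Let $f^{(j)}$ be a nearest point to $f$ in a minimal $u_j$-net of $\mathcal S$ in supremum norm, with $f^{(0)}=0$. Put

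$$U_0^\pm=Y,\qquad U_j^\pm=R_{f^{(j)}}\pm R_{f^{(j-1)}}\quad(j\ge1).$$

Partition $[-1,1]^{d_g}$ into $L_j\asymp(\min\{u_j,\sqrt\epsilon\}/\epsilon)^{1/a}$ equal cubes. Let $\mathsf K_j$ be the kernel of the $L^2(\mu)$ projection onto piecewise polynomials of degree less than $s_g$. Split the sample into halves $I_1,I_2$, and set

$$\hat J_{\rm k}(f)=\sum_j\frac1{|I_1||I_2|}\sum_{i\in I_1,\,i'\in I_2}U^-_{j,i}\,\mathsf K_j(W_i,W_{i'})\,U^+_{j,i'}.\tag{3}$$

### 3.3 ROBUST AND SAFE POLICIES

**Algorithm 1** Debiased policy improvement

**Require:** the sample, a radius $\rho$, and a target $\delta>0$.

1. Compute $\hat J$ by (2), or by (3) if the design is known. Let $\hat\ell_\pi$ be the empirical version of $\ell_\pi$.
2. Set $\hat\Psi(\pi,t)=\inf\{\hat\ell_\pi(f):f\in\mathcal S,\ \hat J(f)\le t\}$, with $\inf\emptyset=+\infty$.
3. Choose the robust policy $\hat\pi\in\Pi$ to maximize $\hat\Psi(\cdot,\rho^2)$ within $1/n$.
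4. Among the pairs $(\pi,t)\in\Pi\times\mathbb R$ with $\hat\Psi(\pi,t)\ge\delta$, choose $(\hat\pi_\delta,\hat t)$ to maximize $t$ within $1/n$. The safe policy is $\hat\pi_\delta$.

The program in step 2 need not be convex. Our results concern its statistical accuracy, and we make no claim of efficient computation.

## 4 THEORETICAL RESULTS

**Assumption 1.** (i) For each $f\in\mathcal S$, $g_f$ has a version in $\mathcal H^{s_g}(B)$. Also $\mathbb E[\exp(Y^2/B^2)\mid W]\le2$.

(ii) The class $\Pi$ contains $\pi_0$ and has supremum-norm $u$-nets of size at most $(C_\Pi/u)^{d_\Pi}$ for $0<u\le1$.

(iii) $\rho^2\ge q+c_0$ for some $c_0\in(0,1]$.

The smoothness requirement holds, for example, if $s_g\le s_f$ and both $\mathbb E[Y\mid W]$ and the conditional price density are uniformly $s_g$-Hölder in $W$. When there are features with full support, it forces $s_g\le s_f$, because $f$ may depend on $x$ alone.

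Part (i) asks more than the sieve conditions in two respects: it covers all of $\mathcal S$, and it requires light tails. On the other hand, there is no eigenvalue condition. The instrument may be discrete or irrelevant, and candidate prices need not occur in the data.

Define

$$\gamma_{\rm u}=\min\Big\{\frac12,\ b,\ 2a\Big\},\qquad \gamma_{\rm k}=\min\Big\{\frac12,\ b,\ \frac{4a}{4a+1},\ \frac{4ab}{a+b+2ab}\Big\}.$$

For estimator (2), let $r_n=n^{-\gamma_{\rm u}}$, multiplied by $\log n$ if $b=1/2$. For estimator (3), take $\epsilon=n^{-\gamma_{\rm k}}$ and let $r_n=n^{-\gamma_{\rm k}}\log n$.

**Theorem 1** (Regret upper bound). *Under Assumption 1,*

$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le Cr_n/c_0,$$

*where $C$ depends only on $s_f,s_g,d_f,d_g,B,C_\Pi,d_\Pi$.*

Let $\mathfrak R_n^{\rm u}$ be the infimum over all learning rules of the largest expected regret over laws satisfying Assumption 1(i) and (iii). Define $\mathfrak R_n^{\rm k}$ in the same way for rules that are also given $\mu$.

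**Theorem 2** (Minimax lower bound). *Let $s_g\le s_f$ and $\pi_0\equiv1$, and let $\Pi$ be any class containing $\pi_0$ and $\pi_1\equiv2$. Fix $B$ sufficiently large, and fix $\rho>0$ and $c_0/\rho^2$ sufficiently small. There are constants $c,C>0$ such that, for all large $n$,*

$$\mathfrak R_n^{\rm u}\ge\frac{c\,n^{-\gamma_{\rm u}}}{(\log n)^C},\qquad \mathfrak R_n^{\rm k}\ge\frac{c\,n^{-\gamma_{\rm k}}}{(\log n)^C},\qquad \mathfrak R_n^{\rm u}\ge\mathfrak R_n^{\rm k}\ge c\,n^{-1/2}.$$

Both exponents are therefore exact. For $a\ge1/4$ and $b>1/2$, the minimax regret is of exact order $n^{-1/2}$. The interaction regime already occurs with a scalar instrument. For $d_f=d_g=4$, $s_f=1$ and $s_g=1/4$, the four terms of $\gamma_{\rm k}$ are $1/2$, $1/4$, $1/5$ and $2/11$, while $\gamma_{\rm u}=1/8$.

For the safe policy, let $t_\delta=\sup\{t\ge q:\sup_{\pi\in\Pi}\Psi(\pi,t)\ge\delta\}$ be the largest squared radius that supports the target.

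**Theorem 3** (Safe improvement). *Suppose that Assumption 1(i)–(ii) holds, $\delta,c_0\in(0,1]$, $t_\delta\ge q+c_0$ and $J(f_0)\le t_\delta$. Then*

$$\mathbb E\big(\delta-\ell_{\hat\pi_\delta}(f_0)\big)_+\le Cr_n/(c_0\delta).$$

Theorem 4 of Anonymous (2026) gives the shortfall exponent $\min\{\frac{4a-1}{8a+2},\frac{2b-1}{4b+2}\}$ for well-posed problems with $a>1/4$ and $b>1/2$. Theorem 3 gives $1/2$ throughout that range. At $a=b=1$, for instance, the exponent rises from $1/6$ to $1/2$.

Our last result improves (1) with no change of setting.

**Theorem 4** (Sieve regret). *Under the sieve conditions alone,*

$$\mathrm{Reg}_K(\hat\pi_{K,L})=O_p\Big(\tau^2\zeta\sqrt{\log n/n}+\tau\zeta b_L^2\Big).$$

## A PROOFS

We use three standard facts (van der Vaart & Wellner, 1996, Chapters 2.2, 2.3 and 2.7). First, $\mathcal S$ has supremum-norm $u$-nets of log-size at most $Cu^{-1/b}$. Second, symmetrization and Hoeffding's inequality give

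$$\mathbb E\max_{j\le N}|(E_n-\mathbb E)\varphi_j|\le C\sqrt{\log(2N)/n}\,\big(\mathbb E\max_{j\le N}E_n\varphi_j^2\big)^{1/2}.\tag{4}$$

Third, let $\mathbb G$ be a centered process on a bounded metric space with the same entropy bound as $\mathcal S$. Suppose that its increments over distance $u$ are sub-Gaussian with variance proxy $Cu^2/n$, that its Lipschitz constant has bounded mean, and that $\mathbb E|\mathbb G|\le Cn^{-1/2}$ at one point. Chaining down to $u_*=n^{-\min\{b,1/2\}}$ gives

$$\mathbb E\sup|\mathbb G|\le Cu_*+\frac C{\sqrt n}\int_{u_*}^1u^{-1/(2b)}du\le Cn^{-\min\{b,1/2\}}(\log n)^{\mathbf 1\{b=1/2\}}.\tag{5}$$

### A.1 PROOF OF PROPOSITION 1

**Step 1: A matrix adapted to smooth functions.** Write $d=d_g$ and $s=\min\{s_g,d/4\}$. Choose $m$ with $2^{md}\le n<2^{(m+1)d}$. Let $g_j$ be the piecewise Taylor approximation of $g$, of degree less than $s$, on the $2^{jd}$ dyadic cubes, and put $g_{-1}=0$. Then $\|g-g_j\|_\infty\le C2^{-js}$.

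Let $\Phi_j(w)$ list the rescaled monomials of each cube, extended by zero outside it. We have $\|\Phi_j(w)\|\le C$ and $g_j-g_{j-1}=\Phi_j^\top\theta_j$ with $\|\theta_j\|^2\le C2^{j(d-2s)}$. Set $\lambda_j=c2^{(j-m)(d/2-s)}$ and

$$\Sigma_{ii'}=\tfrac12\mathbf 1\{i=i'\}+\sum_{j=0}^m\lambda_j\Phi_j(w_i)^\top\Phi_j(w_{i'}).$$

For small $c$, we have $\Sigma_{ii}\le1$ and $\Sigma\succeq I/2$.

If $\Sigma=FF^\top$ and $\mathbf g=F\theta$, then $\mathbf g^\top\Sigma^{-1}\mathbf g\le\|\theta\|^2$. For $\mathbf g=(g(w_i))_i$, this gives

$$\mathbf g^\top\Sigma^{-1}\mathbf g\le2n\|g-g_m\|_\infty^2+\sum_{j=0}^m\|\theta_j\|^2/\lambda_j\le Cn^{1-2s/d}.$$

It remains to find $M$ with unit diagonal and $0\preceq M\preceq\Sigma^{-1}$.

**Step 2: Unit diagonal.** The diagonals of matrices $0\preceq M\preceq\Sigma^{-1}$ form a compact convex set. If this set omitted the all-ones vector, some $y$ would satisfy $\sum_iy_iM_{ii}<\sum_iy_i$ for every such $M$.

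Let $T=\{i:y_i>0\}$, and let $M$ be $(\Sigma_{TT})^{-1}$ padded with zeros. Then

$$x^\top Mx=\max\{2v^\top x-v^\top\Sigma v:\ \operatorname{supp}v\subseteq T\}.$$

Dropping the support constraint shows that $M\preceq\Sigma^{-1}$. Taking $v=x$ to be a coordinate vector shows that $M_{ii}\ge2-\Sigma_{ii}\ge1$ for $i\in T$. Hence $\sum_iy_iM_{ii}\ge\sum_{i\in T}y_i\ge\sum_iy_i$, a contradiction. □

### A.2 PROOF OF THEOREM 1

We first prove a uniform error bound.

**Lemma 1.** *Under Assumption 1(i), each of the estimators (2) and (3) satisfies $\mathbb E\sup_{\mathcal S}|\hat J-J|\le Cr_n$.*

*Proof.* **(i) Unknown design.** Condition on $W_1,\dots,W_n$. The matrix $\Gamma=I-M$ has zero diagonal and operator norm at most one. The conditional mean of $\hat J_{\rm u}(f)$ is therefore

$$n^{-1}\mathbf g_f^\top\Gamma\mathbf g_f=E_ng_f^2-n^{-1}\mathbf g_f^\top M\mathbf g_f.$$

Proposition 1 bounds the last term. Since $|g_f-g_{f'}|\le\|f-f'\|_\infty$, inequality (5) bounds $\mathbb E\sup_f|(E_n-\mathbb E)g_f^2|$.

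Let $\mathbb G_f$ be $\hat J_{\rm u}(f)$ minus its conditional mean. Fix $f,f'$ with $\|f-f'\|_\infty=u$. Split the vectors $U^\pm=R_f\pm R_{f'}$ into conditional means $\bar U^\pm$ and centered parts $\tilde U^\pm$. Then

$$n(\mathbb G_f-\mathbb G_{f'})=\langle\tilde U^-,\Gamma\bar U^+\rangle+\langle\bar U^-,\Gamma\tilde U^+\rangle+\langle\tilde U^-,\Gamma\tilde U^+\rangle.$$

The coordinates of $U^-$ are bounded by $u$, and those of $U^+$ are uniformly sub-Gaussian. Thus the first two terms have variance proxy $Cnu^2$.

The third term is the average, over all subsets $T$ of the sample, of $4\sum_{i\in T,j\notin T}\Gamma_{ij}\tilde U_i^-\tilde U_j^+$. Given the observations in $T$, this is a linear form in independent centered sub-Gaussian variables, with coefficient norm at most $8u\sqrt n$. By Jensen's inequality, the third term also has variance proxy $Cnu^2$.

Finally, $|\mathbb G_f-\mathbb G_{f'}|\le Cu\{1+(E_nY^2)^{1/2}\}$. At $f=0$, the variance of $\mathbb G_f$ is at most $C(n+\|\Gamma\|_F^2)/n^2\le C/n$. Inequality (5) completes this case.

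**(ii) Known design.** Write $\bar U_j^\pm=\mathbb E[U_j^\pm\mid W]$. The sum $\sum_j\mathbb E[\bar U_j^-\bar U_j^+]$ telescopes to the value of $J$ at the finest net point, which is within $C\epsilon$ of $J(f)$.

The bias at level $j$ is, up to sign, the inner product of the projection residuals of $\bar U_j^-$ and $\bar U_j^+$. It is therefore at most

$$C\min\{u_j,L_j^{-a}\}L_j^{-a}\le C\epsilon.$$

For every $\mu$, the kernel satisfies

$$\iint\mathsf K_j^2\,d\mu\,d\mu\le CL_j,\qquad\int\Big(\int|\mathsf K_j(w,w')|\,d\mu(w')\Big)^2d\mu(w)\le C.\tag{6}$$

The first integral is the rank of the projection. For the second, Cauchy–Schwarz bounds the integrand on a cube $Q$ by $\mu(Q)\mathsf K_j(w,w)$, and $\int_Q\mathsf K_j(w,w)\,d\mu\le C$.

There are at most $\exp(Cu_j^{-1/b})$ pairs $(U_j^-,U_j^+)$, with envelopes $3u_j(1+|Y|)$ and $2(1+|Y|)$. Apply (4) to the average over $I_1$, conditionally on $I_2$. By (6), the envelope of its summands has mean square at most $Cu_j^2(1+L_j/n)$. The remaining conditional mean is an average over $I_2$ whose envelope has mean square at most $Cu_j^2$, and we apply (4) again. The expected maximal fluctuation at level $j$ is thus at most

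$$Cu_j^{1-1/(2b)}\big(n^{-1/2}+\sqrt{L_j}/n\big).$$

Up to constants, each term is a power of $u_j$ on each of $[\epsilon,\sqrt\epsilon]$ and $[\sqrt\epsilon,1]$. Checking the endpoints bounds the expression by a constant times

$$n^{-1/2}+\epsilon^{1-\frac1{2b}}n^{-1/2}+\epsilon^{-\frac1{4a}}n^{-1}+\epsilon^{\frac12-\frac1{4a}-\frac1{4b}}n^{-1}.$$

The four entries in the definition of $\gamma_{\rm k}$ make these four terms, in order, at most $\epsilon$. Summing over the $O(\log n)$ levels proves the lemma. □

*Proof of Theorem 1.* Define

$$\varepsilon=n^{-1}+\sup_f|\hat J(f)-J(f)|+\sup_{\pi,f}|\hat\ell_\pi(f)-\ell_\pi(f)|.$$

Members of $\mathcal S$ are uniformly Hölder continuous in price. By Assumption 1(ii), the functions $x\mapsto\pi(x)f(x,\pi(x))$ therefore have entropy at most $Cu^{-1/b}$. Inequality (5) and Lemma 1 give $\mathbb E\varepsilon\le Cr_n$.

Comparing feasible sets gives, for $t-\varepsilon\ge q$,

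$$\Psi(\pi,t+\varepsilon)-\varepsilon\le\hat\Psi(\pi,t)\le\Psi(\pi,t-\varepsilon)+\varepsilon.\tag{7}$$

Both $J$ and $\mathcal S$ are convex, and $\ell_\pi$ is linear. Hence $\Psi(\pi,\cdot)$ is convex and nonincreasing on $[q,\infty)$. Its values lie in $[-4,4]$, so

$$\Psi(\pi,\cdot)\text{ is }(16/c_0)\text{-Lipschitz on }[q+c_0/2,\infty).\tag{8}$$

If $\varepsilon\le c_0/2$, then (7) and (8) give $\mathrm{Reg}(\hat\pi)\le35\varepsilon/c_0$. Otherwise the same bound follows from $\mathrm{Reg}\le8$. Taking expectations finishes the proof. □

### A.3 PROOF OF THEOREM 2

We may work with a sample of Poisson size with mean $2n$, since it contains at least $n$ observations with probability tending to one. Observations in disjoint regions are then independent. Put $k=\lceil\log^2n\rceil$ and $\vartheta=k^{-5}$.

**Lemma 2** (Matched priors). *There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $k$ such that $\nu_1(\{\pm\vartheta\})\ge1/2$ and $\nu_0(\{0\}^c)\le\vartheta/k$.*

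*Suppose further that an experiment consists of $n^{O(1)}$ independent blocks. Suppose that the density $\Lambda_\eta$ of each block is a polynomial in its own parameter $\eta$, with $\int|\Lambda_\eta|\le C$ for all complex $\eta$ of modulus $2$. Then drawing the parameters independently from $\nu_0$, or from $\nu_1$, gives mixtures at total variation distance $o(1)$.*

*Proof.* By Markov's polynomial inequality, $p\mapsto\{p(\vartheta)+p(-\vartheta)\}/2-p(0)$ has norm at most $k^4\vartheta^2=\vartheta/k$ on polynomials of degree at most $k$ on $[-1,1]$. The Hahn–Banach and Riesz theorems represent it by a signed measure $\varsigma$ of total mass zero and norm at most $\vartheta/k$. Normalize $\delta_0+\varsigma_+$ and $(\delta_\vartheta+\delta_{-\vartheta})/2+\varsigma_-$ to obtain $\nu_0$ and $\nu_1$.

By Cauchy's formula, the coefficient of $\eta^j$ in $\Lambda_\eta$ has $L^1$ norm at most $C2^{-j}$. Terms with $j\le k$ cancel between the mixtures. The total distance is thus at most $n^{O(1)}2^{-k}$. □

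**Step 1: A family of pricing models.** Let $z$ be the first coordinate of $Z$. Fix smooth even functions $\omega,\chi,m_0$ of $z$ as follows.

- $\omega$ takes values in $[1,2]$. It equals $1$ for $|z|\le1/8$, equals $1+|z|$ for $1/5\le|z|\le4/5$, and equals $2$ for $|z|\ge7/8$.
- $\chi$ takes values in $[0,1]$, is supported in $1/5\le|z|\le4/5$, and equals $1$ on the *central region* $1/4\le|z|\le3/4$.
- $m_0$ is supported on the sets $|z|\le1/8$ and $|z|\ge7/8$. Its integrals over them under the uniform law are $-1$ and $2$.

Let $u(W)$ and $v(W)$ be smooth, odd in $z$, and bounded by $1/4$. We require $u$ to vanish outside the support of $\chi$, and $v$ to vanish outside the central region. Unless stated otherwise, $W$ is uniform. Given $W$, draw $Y,\xi\in\{\pm1\}$ with probabilities

$$\tfrac14\{1+Y(\alpha m_0+u)+\xi v\}.$$

Fix an integer $r>\max\{s_f,2\}$ and a step $0\le h\le1/(5r)$. Draw $S$ from the Binomial$(r,1/2)$ law conditioned on $(-1)^S=\xi$, and set $P=\omega(z)+h\chi(z)S$. Each comparison below uses a common $h$, so it suffices to bound distances between the laws of the triples $(W,Y,\xi)$.

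We have $\mathbb E[f(X,P)\mid W]=T_hf+vD_hf$, where

$$T_hf=2^{-r}\sum_{j=0}^r\binom rjf(x,\omega+jh\chi),\qquad D_hf=2^{-r}\sum_{j=0}^r(-1)^j\binom rjf(x,1+|z|+jh).$$

The second expression is needed only on the central region. By construction, $\mathbb E[m_0T_hf]=\ell_{\pi_1}(f)$. Since $T_hf$ is even in $z$, $\mathbb E[uT_hf]=0$. Consequently $J(0)=\alpha^2\mathbb Em_0^2+\mathbb Eu^2$ and

$$J(f)=J(0)-2\alpha\ell_{\pi_1}(f)-2\mathbb E[uvD_hf]+\mathbb E(T_hf+vD_hf)^2.\tag{9}$$

We now give conditions for Assumption 1. The function $T_hf$ has bounded Hölder norm of order $s_f$, hence of order $s_g$. For $0\le\sigma\le s_f$, the norm of $D_hf$ of order $\sigma$ is at most $Ch^{s_f-\sigma}$. This follows from Taylor's formula at $\sigma=0$, is immediate at $\sigma=s_f$, and follows by interpolation in between. By the Leibniz rule, part (i) holds for large $B$ provided that $u\in\mathcal H^{s_g}(C)$ and either $v=0$ or, for some $\lambda_*\le h$,

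$$\|\partial^jv\|_\infty\le C_j\lambda_*^{-|j|}\ \text{ for all }j,\qquad h^{s_f}\le C\lambda_*^{s_g}.\tag{10}$$

All our laws will have $J(0)=\rho^2+o(1)$ and $\mathbb Eu^2\le\rho^2/4$, so we take $\alpha>0$ with $\alpha\asymp\rho$. For small $\rho$, the probabilities above are then bounded away from zero. For a constant function $c$, equation (9) reads $J(c)=J(0)-2\alpha c+c^2$. Taking $c=\alpha$ verifies part (iii).

**Step 2: Reduction to testing.** Let $\Delta=\Delta_n\to0$. We distinguish two types of law.

- A law is *favorable* if $J(0)\le\rho^2+3\Delta$, and $J(f)\ge\rho^2+\Delta$ for every $f\in\mathcal S$ with $\ell_{\pi_1}(f)\le0$.
- A law is *unfavorable* if some $f\in\mathcal S$ with $f\le0$ and $f(\cdot,1)=0$ has $J(f)\le\rho^2-\Delta$.

Put $e(\pi)=\mathbb E\pi(X)-1\ge0$. This is a known function of $\pi$, because $X$ will always be uniform. Note that $\ell_\pi(c)=c\,e(\pi)$ and that $J\le4$ on $\mathcal S$.

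Under an unfavorable law, mix the given $f$ with the constant $-1$, putting weight $\Delta/4$ on the constant. The mixture is feasible, so $\mathrm{Reg}(\pi)\ge\Delta e(\pi)/4$.

Under a favorable law, mix any feasible $f$ with $-1$ at weight $\Delta/8$. The mixture has $J<\rho^2+\Delta$ and hence positive $\ell_{\pi_1}$. It follows that $\Psi(\pi_1,\rho^2)\ge\Delta/8$. The constant $3\Delta/\alpha$ is also feasible, so

$$\mathrm{Reg}(\pi)\ge\Delta\{1/8-3e(\pi)/\alpha\}.$$

Test between the two types by comparing $e(\hat\pi)$ with a small fixed multiple of $\rho$. Every error of this test entails regret at least $c\Delta$. A lower bound $c\Delta$ therefore follows from two priors whose mixtures are within total variation distance $1/2$, and whose draws are respectively favorable and unfavorable with probability tending to one.

When $v=0$, equation (9) simplifies this task. It suffices that $J(0)=\rho^2\pm2\Delta+o_p(\Delta)$ under the two priors. In particular, it suffices that $\mathbb Eu^2$ concentrates at two values $4\Delta$ apart, since a common $\alpha$ can center them.

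**Step 3: Three constructions with $v=0$.** A *cell* is a dyadic cube in $\{1/4\le z\le3/4\}$ together with its mirror image in $z$. On cell $l$, let $\psi_l$ be a rescaled copy of a fixed smooth bump bounded by $1/4$, extended oddly in $z$. Let $\sigma_l$ be independent fair signs.

*(a) Exponent $1/2$.* Take $u=0$ and two values of $\alpha$ with $J(0)=\rho^2\pm2\Delta$. The Kullback–Leibler divergence is at most $Cn\Delta^2$, so we may take $\Delta=cn^{-1/2}$.

*(b) Exponent $4a/(4a+1)$.* Only $a<1/4$ matters. Tile the central region by $L\asymp n^{2/(4a+1)}\ge n$ cells, and put $A=cL^{-a}$. Compare $u=0$ with $u=A\sum_l\sigma_l\psi_l$.

A cell with $N$ observations has likelihood ratio $\mathbb E_\sigma\prod_{i\le N}\{1+A\sigma\psi_l(W_i)Y_i\}$. This differs from one by at most $A^22^N\mathbf 1\{N\ge2\}$. Since $N$ is Poisson with mean $O(n/L)=O(1)$, the overall chi-squared divergence is at most $\exp(CA^4n^2/L)-1$. This is small for small $c$, and $\Delta\asymp A^2\asymp n^{-4a/(4a+1)}$.

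*(c) Exponent $2a$, unknown design.* Tile the central region by $L\asymp n$ cells, and put $A=L^{-a}$. Group them into pairs that differ only in their $z$ coordinates, and give each pair a parameter $\eta$. Multiply the design density by $\varrho=(\vartheta^2+\eta^2)/2$ on the first cell and by $2-\varrho$ on the second. The design remains even in $z$, and $X$ remains uniform, so (9) still holds.

Set $u=A\psi_l\vartheta\eta/(\vartheta^2+\eta^2)$ on the first cell and $u=0$ on the second. Each observation contributes a likelihood factor $\varrho+YA\psi_l\vartheta\eta/2$ or $2-\varrho$. These are polynomials in $\eta$, bounded for $|\eta|=2$. The count in a pair has bounded mean that does not depend on $\eta$, so Lemma 2 applies.

Up to a fixed constant, $\mathbb Eu^2$ is $A^2$ times the average of $\vartheta^2\eta^2/(\vartheta^2+\eta^2)$ over the pairs. This average has mean at least $\vartheta^2/4$ under $\nu_1$ and at most $\vartheta^3$ under $\nu_0$. Its fluctuations are $O_p(n^{-1/2})$. Hence $\Delta\asymp n^{-2a}\vartheta^2$.

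**Step 4: Separation through the choice of demand function.** Partition the central range of $(x,|z|)$ into $K\asymp H^{-d_f}$ dyadic cubes of side $H$. A *block* consists of the points $w$ lying over one such cube. Its *core* lies over the concentric cube of side $H/2$. In both constructions below, $K$ grows as a power of $n$ and $rh\le H/8$.

Let $\kappa$ be the cosine wave with $\kappa(0)=1$ and period $2h$, so that $\kappa(z+h)=-\kappa(z)$. We will arrange that

$$uv=A\eta_m\varpi(w)\kappa(z)\quad\text{on block }m.\tag{11}$$

Here $0\le\varpi\le1$ is supported on the cores and exceeds a fixed positive constant on a fixed fraction of each block. The fraction of a block on which $\kappa^2<c'$ is $O(\sqrt{c'})$. Therefore $\mathbb E[\varpi\kappa^2;\text{block }m]\ge c/K$.

Put $\bar\eta=K^{-1}\sum_m|\eta_m|$. Since $|D_hf|\le Ch^{s_f}$, equation (9) gives

$$J(f)\ge J(0)-CAh^{s_f}\bar\eta\qquad\text{whenever }\ell_{\pi_1}(f)\le0.\tag{12}$$

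For a bound in the other direction, let $0\le\phi_m\le1$ be a rescaled smooth bump supported in cube $m$ and equal to one on the concentric cube of side $3H/4$. Define

$$f^\circ(x,p)=ch^{s_f}\Big\{\kappa(p-1)\sum_m\operatorname{sgn}(\eta_m)\phi_m(x,p-1)-6(p-1)(2-p)\Big\}.$$

For small $c$, this function belongs to $\mathcal S$. It is nonpositive and vanishes at $p=1$ and $p=2$. Since $r\ge3$, the operator $D_h$ annihilates the quadratic term. Thus $D_hf^\circ=ch^{s_f}\operatorname{sgn}(\eta_m)\kappa(z)$ on core $m$, and

$$J(f^\circ)\le J(0)-cAh^{s_f}\bar\eta+Ch^{2s_f}.\tag{13}$$

Under $\nu_0$ we have $\bar\eta=o_p(\vartheta)$. Under $\nu_1$ we have $\bar\eta\ge\vartheta/3$ with probability tending to one. Take $\Delta=c'Ah^{s_f}\vartheta$ for a small $c'$, and suppose that

$$h^{s_f}=o(A\vartheta),\qquad\mathbb Eu^2\text{ is within }o_p(\Delta)\text{ of the same number under both priors}.\tag{14}$$

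Choose $\alpha$ so that $J(0)=\rho^2+2\Delta+o_p(\Delta)$. By (12) and (13), with probability tending to one the law is favorable under $\nu_0$ and unfavorable under $\nu_1$.

**Step 5: Two constructions with $v\ne0$.**

*(d) Exponent $b$.* Take $K\asymp n$, $h=H/(8r)$ and $A=\rho/2$. Let $\varpi$ be a rescaled bump in $(x,|z|)$ on each core, bounded by $1/4$. Set

$$u=A\operatorname{sgn}(z)\chi(z),\qquad v=\operatorname{sgn}(z)\eta_m\varpi\kappa\ \text{ on block }m.$$

Conditions (10), with $\lambda_*=h$, (11) and (14) hold. Each block has bounded expected count, and its likelihood factors are affine in $\eta_m$ with bounded coefficients. Lemma 2 applies and gives $\Delta\asymp n^{-b}\vartheta$.

*(e) Exponent $\gamma=4ab/(a+b+2ab)$.* We may assume that $\gamma$ is strictly below the other three terms of $\gamma_{\rm k}$. Then $b<1/2$ and $1/a>3/b-2>1/b+2$. Set

$$A=n^{-\gamma/2},\qquad H\asymp A^{1/s_f},\qquad h=(A\vartheta/k)^{1/s_f}.$$

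Tile the cores by cells of side $\lambda\asymp A^{1/s_g}$ with $\lambda\le H/4$. This is possible because $s_g\le s_f$. There are $K\asymp A^{-1/b}$ blocks and $L\asymp A^{-1/a}$ cells. Since $n=A^{-1-1/(2a)-1/(2b)}$,

$$n/L=O(1),\qquad A^2n^2/(KL)=O(1).\tag{15}$$

Writing $m(l)$ for the block containing cell $l$, define

$$u=A\sum_l\eta_{m(l)}\sigma_l\psi_l,\qquad v=\kappa\sum_l\sigma_l\psi_l.$$

Then $u\in\mathcal H^{s_g}(C)$, and (10) holds with $\lambda_*=\min\{h,\lambda\}$. The signs cancel in $uv$, so (11) holds with $\varpi=\sum_l\psi_l^2$. Also $\mathbb Eu^2=cA^2K^{-1}\sum_m\eta_m^2$ has the same mean under both priors and standard deviation $O(A^2K^{-1/2})$. This proves (14).

It remains to check the hypothesis of Lemma 2. Relative to fair signs $Y,\xi$, a cell with $N$ observations has density

$$\Lambda_\eta=\mathbb E_\sigma\prod_{i\le N}\big[1+\sigma\psi_l(W_i)\{\kappa(z_i)\xi_i+A\eta Y_i\}\big].$$

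This equals one when $N\le1$ and integrates to one for every complex $\eta$. For $|\eta|=2$ and large $n$, we have $|\Lambda_\eta-\Lambda_0|\le NA2^N\mathbf 1\{N\ge2\}$ and $\Lambda_0\ge(3/4)^N$. Hence

$$\int\frac{|\Lambda_\eta|^2}{\Lambda_0}=1+\int\frac{|\Lambda_\eta-\Lambda_0|^2}{\Lambda_0}\le1+CA^2(n/L)^2.$$

A block is a product of $L/K$ cells. By Cauchy–Schwarz and (15), the squared $L^1$ norm of its density is at most $\exp\{CA^2n^2/(KL)\}=O(1)$. Lemma 2 applies, and $\Delta\asymp n^{-\gamma}\vartheta^2/k$.

**Step 6: Conclusion.** Constructions (a), (b), (d) and (e) use the uniform design and give the bounds on $\mathfrak R_n^{\rm k}$. Constructions (a), (c) and (d) give the bound on $\mathfrak R_n^{\rm u}$. □

### A.4 PROOF OF THEOREM 3

The function $\bar\Psi(t)=\sup_\pi\Psi(\pi,t)$ is convex and nonincreasing. It vanishes for $t\ge B^2$, because $f=0$ is then feasible and $\pi_0\in\Pi$. Continuity gives $\bar\Psi(t_\delta)=\delta$, and convexity gives

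$$\bar\Psi(t_\delta-x)\ge\delta+x\delta/B^2\qquad(0\le x\le c_0).$$

Let $\varepsilon$ be as in Appendix A.2, and put $x=2B^2\varepsilon/\delta$. Suppose first that $x+3\varepsilon\le c_0/2$. By (7),

$$\sup_\pi\hat\Psi(\pi,t_\delta-x-\varepsilon)\ge\bar\Psi(t_\delta-x)-\varepsilon>\delta,$$

so $\hat t\ge t_\delta-x-2\varepsilon$. Monotonicity, (7), (8) and $J(f_0)\le t_\delta$ now give

$$\delta\le\hat\Psi(\hat\pi_\delta,\hat t)\le\Psi(\hat\pi_\delta,t_\delta-x-3\varepsilon)+\varepsilon\le\ell_{\hat\pi_\delta}(f_0)+16(x+3\varepsilon)/c_0+\varepsilon.$$

If $x+3\varepsilon>c_0/2$, the same bound on the shortfall holds because the shortfall is at most $5$. Taking expectations proves the theorem. □

### A.5 PROOF OF THEOREM 4

Let $m(\pi)$ be the worst-case gain under $J_L\le\rho^2$, and let $\hat m$ and $\hat J_L$ be the empirical versions of $m$ and $J_L$. Put $h_\pi=\pi\phi(X,\pi)-\pi_0\phi(X,\pi_0)$ and

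$$\epsilon=\tau\Big\{\|(E_n-\mathbb E)\psi\psi^\top\|_{\rm op}+\|(E_n-\mathbb E)\psi\phi^\top\|_{\rm op}+\|(E_n-\mathbb E)\psi Y\|+\sup_\pi\|(E_n-\mathbb E)h_\pi\|\Big\}.$$

We use the following results of Anonymous (2026, Appendix B.7), with its equation numbers in brackets. We have $\tau\ge c$ and $\epsilon=O_p(\tau\zeta\sqrt{\log n/n})=o_p(1)$ [59]. Whenever $\epsilon$ is below a small constant:

- $\mathrm{Reg}_K(\hat\pi_{K,L})\le C\tau\zeta b_L^2+2\sup_\pi|\hat m(\pi)-m(\pi)|$ [58, 62].
- $E_n\psi\psi^\top\succeq cI$, and replacing $E_nh_\pi$ by $\mathbb Eh_\pi$ changes $\hat m(\pi)$ by at most $C\epsilon$ [28, 36].
- If $\min\{J_L(\beta),\hat J_L(\beta)\}\le\rho^2+1$, then $\|\beta\|\le C\tau$ and $|\hat J_L(\beta)-J_L(\beta)|\le C\epsilon$ [32, 40].

The improvement comes from the fact that, to first order, the constraint error matters at only one coefficient for each policy.

**Step 1: Localization.** Use the coordinates $y=G^{1/2}(\beta-\bar\beta)$, and put $r=(\rho^2-q_{K,L})^{1/2}$. The population constraint is $\|y\|\le r$. The population objective is a constant minus $\kappa_\pi\langle e_\pi,y\rangle$, where $e_\pi$ is a unit vector and $\kappa_\pi=\|G^{-1/2}\mathbb Eh_\pi\|\le C\tau\zeta$. Its minimizer is $re_\pi$.

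The error $D(y)=\hat J_L-J_L$ is a quadratic polynomial bounded by $C\epsilon$ on the ball of radius $\sqrt{r^2+1}$. This ball contains the empirical feasible set. Bounding the constant, linear and quadratic parts separately shows that $D$ is $C\epsilon$-Lipschitz there.

If $y=re_\pi+x$ is empirically feasible, then

$$2r\langle e_\pi,x\rangle\le|D(re_\pi)|+C\epsilon\|x\|-\|x\|^2\le|D(re_\pi)|+C\epsilon^2.$$

Conversely, $\{r-2|D(re_\pi)|/r\}e_\pi$ is empirically feasible for small $\epsilon$. Together these give

$$|\hat m(\pi)-m(\pi)|\le C\epsilon+C\kappa_\pi\{|D(re_\pi)|+\epsilon^2\}.\tag{16}$$

**Step 2: Linearization.** Let $\beta$ correspond to $re_\pi$, and write $R=R_{f_\beta}$. Let $g$ be the $L^2$ projection of $g_{f_\beta}$ onto $\mathcal T_L$. Completing the square gives

$$D(re_\pi)=(E_n-\mathbb E)[2gR-g^2]+\big\|(E_n\psi\psi^\top)^{-1/2}E_n[\psi(R-g)]\big\|^2.$$

We have $\mathbb E[\psi(R-g)]=0$ and $\|\beta\|\le C\tau$, and the coefficient vector of $g$ has bounded norm. The last term is therefore at most $C\epsilon^2$.

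Choose $\tilde g\in\mathcal T_L$ within supremum distance $b_L$ of $g_{f_\beta}$. Then $\|\tilde g\|_\infty\le C$ and $\|g-\tilde g\|_2\le b_L$. Replacing $g$ by $\tilde g$ changes the first term by at most $Cb_L\epsilon$. With $\varphi_\pi=2\tilde gR-\tilde g^2$, we obtain

$$|D(re_\pi)|\le|(E_n-\mathbb E)\varphi_\pi|+C(\epsilon^2+b_L^2).\tag{17}$$

**Step 3: Uniformity over policies.** Policies with $\kappa_\pi\le1/n$ contribute $O(\epsilon)$ to (16). By the Lipschitz condition and $K+\tau=O(n)$, the vectors $e_\pi$ of the remaining policies contain a $1/n$-net of polynomial size. Passing to this net changes $D$ by at most $C\epsilon/n$. On the net,

$$\max_\pi E_n\varphi_\pi^2\le C\big(1+E_nY^2+\tau^2\|E_n\phi\phi^\top\|_{\rm op}\big).$$

The matrix Chernoff bound (Tropp, 2012) gives $\mathbb E\|E_n\phi\phi^\top\|_{\rm op}\le C\{1+\zeta^2\log(2K)/n\}\le C$. By (4), the maximum over the net of the first term in (17) is $O_p(\tau\sqrt{\log n/n})$.

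Finally, the sieve conditions imply $\epsilon^2=O_p(\tau^2\zeta^2\log n/n)=o_p(\sqrt{\log n/n})$. Substituting into (16) yields

$$\sup_\pi|\hat m(\pi)-m(\pi)|=O_p\Big(\tau^2\zeta\sqrt{\log n/n}+\tau\zeta b_L^2\Big),$$

and the theorem follows. □
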